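\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tc}{\widetilde{\chi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{Boosting Dense Causal Additive Models:\\ The Causal Order from $\sqrt{p}$ Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to order the $p$ variables of a causal additive model whose graph need not be sparse. The mechanisms lie in the span of finitely many smooth bounded functions and the system is stable. There is no condition on degrees, minimal edge strength, faithfulness or score gaps. An ordering is judged by the variance, per variable, of the effects that it reverses. We prove that the minimax risk with $N$ observations tends to zero if and only if $N/\sqrt p\to\infty$. Estimating the mechanisms takes at least order $p$ observations even when the graph is known. Hence the causal order can be learned long before any regression method predicts better than a constant. Our estimator uses early-stopped boosting to construct, for every variable, an instrument that is almost uncorrelated with all of its non-descendants. A polynomial-time variant needs $p^{2/3}\log^4p$ observations.
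\end{abstract}

\section{Introduction}

In a gene network or a production line, a variable may receive a few strong influences and a very large number of weak ones. The weak influences can carry most of the signal although none of them is detectable on its own. This paper asks how much observational data is needed to find the direction in which such a system runs.

Causal Additive Models (CAMs) are a natural setting for the question, since their graph is identifiable \cite{Peters,CAM}. The standard approach regresses every variable on its predecessors in a candidate ordering and sums the logarithms of the residual variances. Kertel and Klein \cite{KK} show for fixed $p$ that this score is consistent whenever the regression method does not overfit and recovers the noise variances. They verify both conditions for early-stopped boosting. For large $p$ they propose component-wise boosting and study it by simulation.

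The guarantees known to us for large $p$ rest on sparsity or on a margin. B\"uhlmann, Peters and Ernest \cite{CAM} assume small neighborhoods and a score gap, Jakobsen et al.\ \cite{Jakobsen} treat trees, and Kang et al.\ \cite{Kang} bound the in-degree. Gao, Ding and Aragam \cite{Gao} restrict the noise variances. The finite-sample analysis \cite{Zhu} of the score matching method of Rolland et al.\ \cite{Rolland} bounds the curvature of every edge from below.

We dispense with these conditions and obtain the following results.
\begin{itemize}
\item If $N/\sqrt p\to\infty$, a score based on boosting finds an ordering that reverses a vanishing amount of signal per variable. This holds uniformly over stable CAMs on all graphs, with any mixture of strong and weak edges (Theorem~\ref{thm:main}).
\item The threshold is exact, without logarithmic factors. Moreover, for $N=o(p)$ no method estimates the mechanisms better than the zero function does (Theorem~\ref{thm:lower}). Consistent regression, which the two conditions of \cite{KK} together imply, is therefore unnecessary for ordering.
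\item The proof rests on a structural result. An additive function that is nearly uncorrelated with every base learner is also nearly uncorrelated with every product of an additive function and a smooth function of one variable (Theorem~\ref{thm:residual}). So the part of the model that boosting fails to learn does no harm.
\item Any fixed accuracy is reached in polynomial time from $p^{2/3}\log^4p$ observations (Theorem~\ref{thm:poly}).
\end{itemize}

Two lines of work suggest the scale $\sqrt p$. In linear regression with \emph{known} design covariance, the explained variance can be estimated from about $\sqrt p$ observations \cite{Dicker,VG,KV}. We borrow from there the unbiased estimation of squared covariances. For unknown covariance, which is our situation, the required exponent tends to one as the accuracy increases \cite{KV}, so we avoid residual variances altogether. Second, a planted ranking of $p$ items can be recovered from independent comparisons once their bias exceeds order $p^{-1/2}$ \cite{KSY}. In a CAM no such comparisons are given, and our main task is to construct them in spite of confounding. Statistics that vanish for non-ancestors also underlie ancestor regression in linear non-Gaussian models \cite{SB}.

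Section~\ref{sec:cd} introduces the model and the score, and Section~\ref{sec:background} collects tools. Section~\ref{sec:boost} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:conclusion} discusses what remains open. The longer proofs are in the Appendix.

\section{Causal Discovery}\label{sec:cd}

Fix a basis $\varphi=(\varphi_1,\ldots,\varphi_M)^\top:\R\to\R^M$. For $p\ge2$ let $\X=(X_1,\ldots,X_p)^\top$ satisfy
\begin{equation}\label{eq:sem}
X_k=\mu_k+\sum_{j=1}^pf_{kj}(X_j)+\varepsilon_k,\qquad f_{kj}=A_{kj}\varphi ,
\end{equation}
with independent $\varepsilon_k\sim\mathcal N(0,\sigma_k^2)$. The row vectors $A_{kj}\in\R^M$ are the blocks of a $p\times pM$ matrix $A$. The graph with an edge $j\to k$ whenever $A_{kj}\neq0$ is acyclic. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

\begin{assumption}[Basis]\label{ass:basis}
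The function $\varphi$ and its first three derivatives are bounded and continuous, $|\varphi'|\le1$, and $1,\varphi_1,\ldots,\varphi_M$ are linearly independent.
\end{assumption}

\begin{assumption}[Stability]\label{ass:stable}
For fixed $K\ge2$ and $0<\rho<1$ we have $1/K\le\sigma_k\le K$ and $|\E X_k|\le K$. There are weights $\omega_k\in[1,K]$ such that the matrix with blocks $\omega_k^{-1}A_{kj}\omega_j$ has operator norm at most $\rho$.
\end{assumption}

Let $\M_p$ be the class of these models. Throughout, $c$ and $C$ are positive constants that depend only on $\varphi,K,\rho$ and the step size of boosting.

\begin{remark}
Smooth B-splines, Gaussian kernel sections and Fourier features satisfy Assumption~\ref{ass:basis} after scaling. Assumption~\ref{ass:stable} allows every graph, but it bounds the total signal that a node sends or receives. It does not force this signal to be small. Suppose that $\|A\|\le K_0$ and that a causal ordering splits into $d$ consecutive groups, within each of which $A$ has norm at most $\rho/2$. Then the weight $(1+2K_0/\rho)^r$ on group $r$ works if $K\ge(1+2K_0/\rho)^d$. With high probability this covers the complete acyclic graph with independent $\mathcal N(0,s^2/p)$ coefficients, for any fixed $s$ and suitable $K$.
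\end{remark}

Edges may be arbitrarily weak, so no sample size guarantees an exactly correct ordering. For a permutation $\pi$, where $\pi(k)$ is the position of $k$, we use the loss
$$
\Err(\pi)=\frac1p\sum_{\pi(k)<\pi(j)}\Var f_{kj}(X_j).
$$
It is bounded by $C$ on $\M_p$ and vanishes exactly for the topological orderings $\pi^0$.

\begin{remark}\label{rem:score}
Let $S(\pi)$ be the population score of \cite{CAM,KK}, the sum of the logarithmic residual variances of the best additive regressions on the predecessors. It is minimal at $\pi^0$. Dropping the reversed terms from \eqref{eq:sem} and using Lemma~\ref{lem:riesz}(c) below gives
$0\le S(\pi)-S(\pi^0)\le Cp\Err(\pi)$.
Our upper bounds thus also hold for the excess score per variable.
\end{remark}

\subsection{Identifiability}

Let $D=D(\X)$ be the $pM\times p$ block diagonal matrix with blocks $\varphi'(X_j)$. Let $\Omega$ multiply all coordinates belonging to node $j$ by $\omega_j$. The map $\varepsilon\mapsto\X$ has Jacobian
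$$
R=(I-AD)^{-1}.
$$
Since $\|\Omega^{-1}AD\Omega\|\le\rho$, we have $\|R\|\le C$. Further, $R_{jj}=1$, and for $k\ne j$ we have $R_{kj}=0$ unless $k$ is a descendant of $j$.

Put $\chi_0(x)=x$ and $\chi_a=\varphi_a$ for $1\le a\le M$. With $\alpha_j=\varepsilon_j/\sigma_j^2$ and $h_j=\varphi'(X_j)-\E\varphi'(X_j)$, define the \emph{oracle instrument} of node $j$ by
$$
\psi_j=\alpha_jh_j-\varphi''(X_j).
$$
Integration by parts in $\varepsilon_j$ gives $\E\psi_j=0$ and
\begin{equation}\label{eq:W0}
W^0_{kj}:=\Cov(\chi(X_k),\psi_j)=\E\big[\chi'(X_k)R_{kj}h_j^\top\big].
\end{equation}
For a block matrix $B$, let $B^-_\pi$ keep the blocks $(k,j)$ with $\pi(k)<\pi(j)$ and set the others to zero. By \eqref{eq:W0}, $(W^0)^-_{\pi^0}=0$. A block $W^0_{kj}$ can vanish on an edge, because direct and indirect effects may cancel. Nevertheless a converse holds, uniformly in the dimension.

\begin{proposition}\label{prop:ident}
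For every $\eta>0$ there is $\delta>0$ such that, for all $p$, all models in $\M_p$ and all $\pi$,
$$
\|(W^0)^-_\pi\|_F^2\le\delta p\quad\Longrightarrow\quad\Err(\pi)\le\eta .
$$
\end{proposition}

\paragraph{Sketch of the proof.} The matrix $A$ is obtained from $W^0$ by sums, products and two inverses that are convergent power series. Each of these operations preserves approximate triangularity. Appendix~\ref{app:ident} gives the details.

\subsection{Estimation of the Ordering}\label{sec:score}

Suppose that the first half of the $N$ independent observations has produced functions $\widehat\psi_j:\R^p\to\R^M$. Conditionally on that half, put $W_{kj}=\Cov(\chi(X_k),\widehat\psi_j(\X))$. A batch of $n$ fresh pairs of observations $(\mathbf x_\ell,\mathbf x'_\ell)$ gives the unbiased estimate
$$
\widehat W_{kj}=\frac1{2n}\sum_{\ell=1}^n\big(\chi(x_{\ell k})-\chi(x'_{\ell k})\big)\big(\widehat\psi_j(\mathbf x_\ell)-\widehat\psi_j(\mathbf x'_\ell)\big)^\top .
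$$
From two disjoint batches with $n=\lfloor N/8\rfloor$ we compute $\widehat W$ and $\widehat W'$, and set
\begin{equation}\label{eq:score}
U_{kj}=\ip{\widehat W_{kj}}{\widehat W'_{kj}}_F,\qquad
\widehat S(\pi)=\sum_{\pi(k)<\pi(j)}U_{kj}.
\end{equation}
Then $\widehat S(\pi)$ is unbiased for $\|W^-_\pi\|_F^2$. Our estimator $\widehat\pi$ is a minimizer of $\widehat S$.

The noise $\varepsilon_j$ cannot be estimated when $N=o(p)$, so $\widehat\psi_j$ will in general be far from $\psi_j$. We only need $W$ to be close to $W^0$.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Gaussian Analysis}

Let $\Sigma=\diag(\sigma_k^2)$. The symbol $\nabla$ denotes derivatives in $\varepsilon$, and $\nabla_x$, $\partial_j$ denote derivatives in $x$. Thus $\nabla F=R^\top\nabla_xF$. The following standard facts \cite{NP,Pisier} hold for $C^1$ functions whose derivatives have polynomial growth.
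\begin{enumerate}
\item[(G1)] $\E|F-\E F|^r\le C\,\E|\nabla F|^r$ for $r=2,4$.
\item[(G2)] $\Cov(F,g)=\E\ip{\nabla F}{d_g}$, where $d_g(\varepsilon)=\Sigma\int_0^1\E'[\nabla g(t\varepsilon+\sqrt{1-t^2}\,\varepsilon')]\,dt$ and $\E'$ integrates over an independent copy $\varepsilon'$.
\item[(G3)] For a vector field $V$, the variable $\nabla^*V=\ip{\Sigma^{-1}\varepsilon}{V}-\operatorname{tr}\nabla V$ satisfies $\E[F\,\nabla^*V]=\E\ip{\nabla F}{V}$ and $\E(\nabla^*V)^2\le C\,\E(|V|^2+\|\nabla V\|_F^2)$.
\end{enumerate}
We also use Adamczak's Hanson--Wright inequality \cite[Theorem 2.3]{Adamczak}, applied to a stacked sample.
\begin{enumerate}
\item[(G4)] Let $(Y,\Psi)$ be a centered, $1$-Lipschitz function of a standard Gaussian vector. Let $V=\E Y\Psi^\top$ and let $\widehat V$ be the mean of $n$ independent copies of $Y\Psi^\top$. For any fixed matrix $H$ and $t>0$, with probability at least $1-2e^{-t}$,
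$$|\ip{H}{\widehat V-V}_F|\le C\big(\|H\|_F\sqrt{t/n}+\|H\|\,t/n\big).$$
\end{enumerate}

\subsection{Additive Functions and Score Matching}

Write $\tc(X_i)=\chi(X_i)-\E\chi(X_i)$. An \emph{additive function} is a variable $g=\sum_i\ip{\theta_i}{\tc(X_i)}$. Stability rules out collinearity, as the next lemma shows. It is proved in Appendix~\ref{app:ident}.

\begin{lemma}\label{lem:riesz}
For every model in $\M_p$ the following hold.
\begin{enumerate}
\item[(a)] For $i\ne j$ the density of $(X_j,X_i)$ is at least $c\,e^{-C(x^2+y^2)}$. The covariance matrices of $\chi(X_j)$ and $\varphi'(X_j)$ are at least $cI$.
\item[(b)] Let $q=u(X_j)+\sum_{i\neq j}\chi'(X_j)^\top\theta_i\,\tc(X_i)$ with matrices $\theta_i$, where $u$ is $C^1$ and $u'$ has polynomial growth. Then $\sum_{i\ne j}\|\theta_i\|_F^2\le C\,\E q^2$.
\item[(c)] An additive function with coefficient vector $\theta$ has variance between $c|\theta|^2$ and $C|\theta|^2$.
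\end{enumerate}
\end{lemma}

Let $q_j^*$ be minus the $j$-th partial derivative of the log-density of $\X$. From \eqref{eq:sem},
\begin{equation}\label{eq:qstar}
q_j^*=\alpha_j-\sum_k\alpha_kA_{kj}\varphi'(X_j)=\sum_{a=0}^M\chi_a'(X_j)\,g_a^*,
\end{equation}
where the $g_a^*$ are additive functions of variance at most $C$, and $g_0^*=\alpha_j$. So $q_j^*$ lies in the span of the \emph{base learners}
$$
\xi_{a,i,b}=\chi_a'(X_j)\,\tc_b(X_i),\qquad\xi_a=\chi'_a(X_j)\qquad(0\le a,b\le M,\ 1\le i\le p).
$$
For $q_\theta=\ip\theta\xi$, Hyv\"arinen's score matching loss \cite{Hyv} is
\begin{equation}\label{eq:loss}
\E\big[\tfrac12q_\theta^2-\partial_jq_\theta\big]=\tfrac12\theta^\top H\theta-\beta^\top\theta=\tfrac12\E(q_\theta-q_j^*)^2-\tfrac12\E(q_j^*)^2,
\end{equation}
with $H=\E\xi\xi^\top$ and $\beta=\E\partial_j\xi$. The use of $q_j^*$ for causal ordering goes back to \cite{Rolland}.

\section{Boosting Dense DAGs}\label{sec:boost}

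\subsection{Construction of the Instruments}

Fix a step size $\nu>0$ so small that $\nu\,\E\xi_r^2\le1$ for all base learners $\xi_r$ and all models. By (G1) it can be chosen from $\varphi,K,\rho$ alone. The only tuning parameter is a stopping level $\lambda\in(0,1)$. In the steps below, all expectations, including those in $\tc$, are replaced by means $\widehat\E$ over the first half of the data. For each node $j$ we proceed as follows.
\begin{enumerate}
\item Start from $\theta=0$. Compute the gradient $\widehat G=\widehat H\theta-\widehat\beta$, choose $r$ maximizing $|\widehat G_r|$, and subtract $\nu\widehat G_r$ from $\theta_r$. Repeat until $\|\widehat G\|_\infty\le\lambda$, but at most $\lambda^{-3}$ times.
\item Keep the terms that involve only another variable, and refit the terms in $X_j$:
$$\widehat e_j=\sum_{i\neq j}\sum_b\theta_{0,i,b}\,\tc_b(X_i)+\ip{t_j}{\tc(X_j)},$$
where $t_j$ solves $\widehat\E[\widehat e_j\,\tc(X_j)]=\widehat\E\chi'(X_j)$. If this system is singular, take $t_j=0$.
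\item Let $[\,\cdot\,]_\lambda$ denote clipping to $[-1/\lambda,1/\lambda]$, and set
$$\widehat\psi_j=[\widehat e_j]_\lambda\big(\varphi'(X_j)-\widehat\E\varphi'(X_j)\big)-\varphi''(X_j).$$
\end{enumerate}

Let $\mathcal E$ be the event that, for all $j$, all entries of $\E\chi(X_j)$, $\E\chi'(X_j)$, $H$ and $\beta$ are estimated within $\lambda^3$. There are at most $Cp^3$ estimates, and each is a fixed polynomial in sample means of uniformly sub-exponential variables. By Bernstein's inequality,
\begin{equation}\label{eq:event}
\mathbb P(\mathcal E^c)\le Cp^3\exp(-cN\lambda^6).
\end{equation}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $p\to\infty$ and $N=N(p)$. Then
$$
\inf_{\widetilde\pi}\ \sup_{\M_p}\ \E\Err(\widetilde\pi)\to0\qquad\text{if and only if}\qquad N/\sqrt p\to\infty ,
$$
where the infimum is over all estimators. If $N/\sqrt p\to\infty$, the minimizer $\widehat\pi$ of \eqref{eq:score} with $\lambda=(\log(N/\sqrt p))^{-1/3}$ satisfies $\sup_{\M_p}\E\Err(\widehat\pi)\to0$.
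\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:lower}. For sufficiency we combine Theorems~\ref{thm:valid} and~\ref{thm:uniform} below. Put $r=N/\sqrt p$. By \eqref{eq:event}, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, Theorem~\ref{thm:valid} gives $\|W-W^0\|_F^2=o(p)$ and the Lipschitz constant $L=\exp(C\log^{2/3}r)=r^{o(1)}$. The error in Theorem~\ref{thm:uniform} is therefore at most $CL^2pr^{-1/2}=o(p)$. With probability tending to one, uniformly over $\M_p$,
$$
\|W^-_{\widehat\pi}\|_F^2\le\widehat S(\widehat\pi)+o(p)\le\widehat S(\pi^0)+o(p)\le\|W^-_{\pi^0}\|_F^2+o(p)=o(p).
$$
Hence $\|(W^0)^-_{\widehat\pi}\|_F^2=o(p)$. Proposition~\ref{prop:ident} and the boundedness of the loss finish the proof.
\end{proof}

\subsubsection{Boosting with Dense Residuals}

Early stopping leaves a residual that no base learner detects. This is the link between boosting and regularity lemmas described in \cite{TTV}. In a dense model the residual remains large. The next theorem shows that it nonetheless behaves like independent noise in the moments that matter to us.

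\begin{theorem}\label{thm:residual}
For every $\eta>0$ there is $\delta>0$ such that the following holds for all $p$ and all models in $\M_p$. Let $g$ and $Y$ be additive functions of variance at most one, and suppose $\max_i|\Cov(g,\chi(X_i))|\le\delta$. Then
$$
|\Cov(h(X_j),g)|+|\Cov(h(X_j),gY)|\le\eta
$$
for every $j$ and every $C^1$ function $h$ with $|h|,|h'|\le1$.
\end{theorem}

The proof is in Appendix~\ref{app:residual}. We apply the theorem with $g\approx\alpha_j-\widehat e_j$. Since $\psi_j-\widehat\psi_j\approx gh_j$ and $\E h_j=0$, the error of the instrument is then almost uncorrelated with \emph{every} additive function $Y$. This controls a whole column of $W-W^0$ in Euclidean norm.

\begin{theorem}\label{thm:valid}
There is a function $\delta_0(\lambda)$, tending to zero with $\lambda$, such that the following holds on $\mathcal E$ for all sufficiently small $\lambda$, all $p$ and all models in $\M_p$.
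\begin{enumerate}
\item[(a)] $\sum_k\|W_{kj}-W^0_{kj}\|_F^2\le\delta_0(\lambda)$ for every $j$.
\item[(b)] The map $(\widehat\psi_1,\ldots,\widehat\psi_p):\R^p\to\R^{pM}$ is $\exp(C/\lambda^2)$-Lipschitz.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:valid}.

\subsubsection{Uniform Convergence of the Score}

In a dense model with $N\ll p$, a single $U_{kj}$ is almost pure noise. The noise cancels in the score, simultaneously for all $p!$ orderings. We prove this in Appendix~\ref{app:uniform}.

\begin{theorem}\label{thm:uniform}
Let $(\widehat\psi_1,\ldots,\widehat\psi_p)$ be $L$-Lipschitz. Conditionally on the first half of the data, with probability at least $1-C(\log p)/p$,
$$
\max_\pi\Big|\widehat S(\pi)-\|W^-_\pi\|_F^2\Big|\le CL^2p\left(\frac{\log^2p}{\sqrt N}+\frac{\sqrt p}N+\frac p{N^2}\right).
$$
\end{theorem}

\subsection{Ordering in Polynomial Time}\label{sec:poly}

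The matrix $U$ is computed in polynomial time, but minimizing $\widehat S$ is a linear ordering problem. With more data we can instead remove sinks one at a time. Fix $\gamma>0$ and put
$$
\lambda=(\log\log p)^{-1/3},\qquad\tau=p^{-1/3},\qquad b=\lfloor\gamma/(9\tau^2)\rfloor .
$$
Compute the instruments from half of the data and one estimate $\widehat W$ from another quarter. Call a pair $(k,j)$, $k\ne j$, \emph{strong} if $\|\widehat W_{kj}\|_F\ge2\tau$, and \emph{weak} otherwise. For a set $T$ of nodes let
$$
w_j(T)=\sum_{k\in T:\ (k,j)\text{ weak}}\|W_{kj}\|_F^2 .
$$
To \emph{measure} $T$, we estimate all $w_j(T)$ by the corresponding sums of $U_{kj}$. Here $U$ is computed from two unused batches of $\lceil\sqrt{|T|}\log^3p\rceil$ pairs. The algorithm first measures the set of all nodes and then works in rounds.
\begin{enumerate}
\item The completed rounds form a union of $O(\log p)$ dyadic blocks of rounds. Subtract their measurements from the initial one. This gives estimates $\widehat w_j$ of $w_j(T)$, where $T$ is the set of remaining nodes.
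\item Repeat $b$ times, or until no node remains: choose a remaining node $j$ with
$$\widehat w_j\le3\gamma\qquad\text{and}\qquad\sum_{k\text{ remaining}:\ (k,j)\text{ strong}}\|\widehat W_{kj}\|_F^2\le4\gamma,$$
give it the last free position, and remove it. If no node qualifies, return any ordering.
\item For every dyadic block of rounds that has just been completed, measure the set of nodes removed during it.
\end{enumerate}
The dyadic bookkeeping is the one used for private counting in \cite{Dwork}.

\begin{theorem}\label{thm:poly}
For every $\eta>0$ there is $\gamma>0$ such that, if $N\ge p^{2/3}\log^4p$, the output $\widetilde\pi$ of this polynomial-time algorithm satisfies $\limsup_{p\to\infty}\sup_{\M_p}\E\Err(\widetilde\pi)\le\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}.

\section{Lower Bounds}\label{sec:lower}

Let $f$ be $\varphi_1$, standardized to mean zero and variance one under $\mathcal N(0,1)$. Draw a uniformly random set $T$ of $m=\lfloor p/2\rfloor$ sources, and call the other nodes sinks. The sources are independent standard normal variables. Each sink is
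$$
X_k=f_k(\X)+\varepsilon_k,\qquad f_k(\X)=\frac\kappa{\sqrt m}\sum_{j\in T}Z_{kj}f(X_j),\qquad\sigma_k^2=1-\kappa^2,
$$
with independent standard normal coefficients $Z_{kj}$. Put $f_k=0$ for sources. We have $\|Z\|\le4\sqrt m$ with probability at least $1-e^{-m/2}$. For a small constant $\kappa\in(0,1/2]$ the model then belongs to $\M_p$.

Under this prior a random ordering has risk $\kappa^2/4+o(1)$. Estimating all $f_k$ by zero gives average squared error $\kappa^2/2+o(1)$.

\begin{theorem}\label{thm:lower}
The following bounds hold as $p\to\infty$, both under this prior and for the worst case over $\M_p$.
\begin{enumerate}
\item[(a)] Every estimator $\widetilde\pi$ satisfies
$$\E\Err(\widetilde\pi)\ge\frac{\kappa^2}4\max\Big\{1-\frac{CN}{\sqrt p},\ \frac14e^{-CN^2/p}\Big\}-o(1).$$
\item[(b)] Let $\widehat f_k$ be any estimate of the regression function $f_k$ of $X_k$ on its parents. It may use the true graph and may be a function of all variables except $X_k$. At a fresh observation $\X$,
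$$\frac1p\sum_k\E\big(\widehat f_k(\X)-f_k(\X)\big)^2\ge\frac{\kappa^2}2\Big(1-\frac Nm\Big)-o(1).$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $u_i\in\R^N$ contain the values of $f$ on the observations of $X_i$, and put $E_i=(\kappa^2/m)(u_iu_i^\top-I)$. For sources these matrices are independent and centered, with $\E\|E_i\|_F^2\le CN^2/p^2$. Given the sources, and after integrating out $Z$, the data columns of the sinks are independent $\mathcal N(0,I+\sum_{i\in T}E_i)$.

Fix nodes $j\neq k$ and a set $T'$ of $m-1$ other nodes. Let $P_1$ and $P_2$ be the laws of the data for $T=T'\cup\{j\}$ and $T=T'\cup\{k\}$. Under a third law $P_0$, the columns in $T'\cup\{j,k\}$ are independent $\mathcal N(0,I)$, and the others are conditionally independent $\mathcal N(0,I+\sum_{i\in T'}E_i)$.

All these covariance matrices are at least $I/2$. The Kullback--Leibler divergence between two centered normal laws with such covariances $S_0,S_1$ is at most $2\|S_0-S_1\|_F^2$. By the chain rule,
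$$
\mathrm{KL}(P_0\|P_1)\le2p\,\E\|E_j\|_F^2+2\,\E\Big\|\sum_{i\in T'\cup\{j\}}E_i\Big\|_F^2\le CN^2/p=:\Delta,
$$
and likewise for $P_2$.

Let $B$ be the event $\widetilde\pi(k)<\widetilde\pi(j)$. Pinsker's inequality gives $P_1(B)+P_2(B^c)\ge1-\sqrt{2\Delta}$. If $P_0(B)\ge1/2$, then $\Delta\ge\frac12\log(1/P_1(B))-\log2$, so $P_1(B)\ge e^{-2\Delta}/4$. Otherwise the same bound holds for $P_2(B^c)$. Averaging over $j,k,T'$, the expected number of reversed edges is at least
$$
\tfrac12m(p-m)\max\{1-\sqrt{2\Delta},\,e^{-2\Delta}/4\}.
$$
A reversed edge contributes $\kappa^2Z_{kj}^2/(mp)$ to the loss. By Bernstein's inequality and a union bound over orderings, the sum of $Z_{kj}^2-1$ over the reversed edges has expected absolute value $O(p^{3/2}\sqrt{\log p})$. This proves (a) under the prior.

(b) For a sink $k$, the data depend on the row $Z_{k\cdot}$ only through $N$ linear measurements. The projection of this row onto their kernel, which has dimension at least $m-N$, remains standard normal given the data and the other rows. The variables $f(X_j)$, $j\in T$, are orthonormal. So the risk at $k$ is at least $\kappa^2(1-N/m)$.

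Finally, the prior leaves $\M_p$ with exponentially small probability. On $\M_p$ we have $|f_k|\le C\sqrt p$, so we may clip $\widehat f_k$ at this level. By the Cauchy--Schwarz inequality the models outside $\M_p$ contribute $o(1)$ to both risks, which gives the worst-case statements.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Ordering a stable CAM takes order $\sqrt p$ observations, whereas fitting it takes at least order $p$. Between these scales the dense models of Section~\ref{sec:lower} admit no useful regression estimate, and yet almost all of their signal can be oriented correctly. Early stopping plays a different role here than in \cite{KK}. Boosting removes the few strong dependencies that would bias a comparison of two variables, and Theorem~\ref{thm:residual} shows that the rest can be left in place.

The results have three main limits. The basis is fixed and finite, so infinite-dimensional kernel classes are not covered. The function $\delta_0$ comes from a compactness argument, so we obtain the threshold but no rate above it. Finally, we do not know whether polynomial time is possible for $\sqrt p\ll N\ll p^{2/3}$.

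\appendix

\section{Proofs of Lemma~\ref{lem:riesz} and Proposition~\ref{prop:ident}}\label{app:ident}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
Since $\varphi$ is bounded, Assumption~\ref{ass:basis} makes $1,\chi_0,\ldots,\chi_M$ linearly independent. Hence so are $\chi_0',\ldots,\chi_M'$, where $\chi'_0=1$.

(a) Say that $j$ precedes $i$ in a topological ordering, and condition on all noise terms except $\varepsilon_i,\varepsilon_j$. Then $X_j=s_j+\varepsilon_j$ and $X_i=s_i(\varepsilon_j)+\varepsilon_i$, where $s_j$ is a number and $s_i$ is $C$-Lipschitz. By (G1), $\E s_j^2+\E s_i(0)^2\le C$. So $|s_j|+|s_i(0)|\le C$ with probability at least $1/2$, and on that event the conditional density has the stated lower bound. The covariance bounds follow from linear independence.

(b) Put $\vartheta^2=\sum_{i\ne j}\|\theta_i\|_F^2$. Let $y_j=0$ and $y_i=\partial_iq=\chi'(X_j)^\top\theta_i\chi'(X_i)$ for $i\neq j$, and set $V=(I-AD)y$. By (G3), part (a) and linear independence,
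$$
\E[q\,\nabla^*V]=\E\ip{R^\top\nabla_xq}{V}=\E|y|^2\ge c\vartheta^2.
$$
The $i$-th blocks of $y$ and $Dy$ depend on two coordinates of $\X$ only. They and their derivatives are bounded by $C\|\theta_i\|_F$. Hence $|V|+\|\nabla V\|_F\le C\vartheta$ and $\E(\nabla^*V)^2\le C\vartheta^2$. The Cauchy--Schwarz inequality gives the claim.

(c) The upper bound is (G1). For the lower bound apply (b) with two different choices of $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
Consider a sequence of models and orderings. Call a sequence of block matrices $B$ \emph{almost triangular} if $\|B\|$ is bounded and $\|B^-\|_F^2/p\to0$, where $B^-=B_\pi^-$. Put $B^+=B-B^-$. By \eqref{eq:W0}, $\|W^0\|\le C$, and we have $\Err(\pi)\le C\|A^-\|_F^2/p$. It therefore suffices to show that $A$ is almost triangular whenever $W^0$ is.

\emph{Closure properties.} Sums and uniform limits in operator norm clearly preserve the property. For products we use Macaev's theorem \cite[Chapter III]{GK}: for $1<s<\infty$, triangular truncation is bounded in the Schatten norm $\|\cdot\|_{S_s}$, uniformly in the dimension. It extends to our block matrices by splitting them into boundedly many $p\times p$ matrices. Now $(B_1B_2)^-=(B_1^-B_2+B_1^+B_2^-)^-$. The first summand has Frobenius norm $o(\sqrt p)$. For the second, H\"older's inequality gives
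$$
\|B_1^+B_2^-\|_F\le\|B_1^+\|_{S_4}\|B_2^-\|_F^{1/3}\|B_2^-\|_{S_8}^{2/3}=O(p^{1/4})\,o(p^{1/6})\,O(p^{1/12})=o(\sqrt p).
$$
Next, call $B$ \emph{coercive} if $\ip{\Omega^{-1}B\Omega x}{x}\ge c|x|^2$ for all $x$. If $B$ is also bounded, then $\|I-t\Omega^{-1}B\Omega\|$ is bounded away from one from below for a small constant $t>0$. So $B^{-1}=t\sum_{r\ge0}(I-tB)^r$ converges uniformly. Inverses of coercive almost triangular matrices are thus almost triangular.

\emph{Recovering $A$.} Let $\bar D=\E D$ and $\widetilde D=D-\bar D$. By \eqref{eq:W0}, the rows of $W^0$ form the matrices $W_1=\E[R\widetilde D^\top]$ and $W_2=\E[DR\widetilde D^\top]$. From $R=I+ADR$ we get $W_1=AW_2$. Put
$$
\Gamma=W_2-\bar DW_1=\E[\widetilde DR\widetilde D^\top],\qquad P=(I-\bar DA)^{-1},
$$
so that $W_2=P\Gamma$. If $\|Q\|\le\rho$, then $\ip{(I-Q)^{-1}x}{x}\ge(1-\rho)|x|^2/4$. Hence $P$ and $R$ are coercive. So is $\Gamma$, because $\E|\widetilde D^\top x|^2\ge c|x|^2$ by Lemma~\ref{lem:riesz}(a). It follows in turn that $\Gamma$, $\Gamma^{-1}$, $P=W_2\Gamma^{-1}$, $P^{-1}$ and $A=W_1\Gamma^{-1}P^{-1}$ are almost triangular.
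\end{proof}

\section{Proof of Theorem~\ref{thm:residual}}\label{app:residual}

We split every additive function into a part that involves few variables and a part whose Hessian has small operator norm. That such a Hessian forces near-Gaussian behavior is the idea behind Chatterjee's second-order Poincar\'e inequality \cite{Chatterjee}.

\subsection{Localized and Diffuse Vectors}

Consider a sequence of models of arbitrary dimensions; we suppress its index. In this appendix and the next, limits are taken along a fixed free ultrafilter, so every bounded real sequence converges. The bounded sequences of deterministic vectors, modulo those with norm tending to zero, form a Hilbert space with inner product $\lim\ip\cdot\cdot$ \cite{Heinrich}.

An element is \emph{localized} if it lies in the closure of the sequences with boundedly many non-zero entries. The orthogonal complement of this subspace consists of the sequences with $\|\cdot\|_\infty\to0$. Both subspaces are invariant under $\Omega$ and $\Omega^{-1}$.

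Let $y=y(\varepsilon)$ be a sequence of random vectors with $|y|$ bounded by a deterministic constant. We call it
\begin{itemize}
\item \emph{diffuse} if $\E\|y\|_\infty\to0$;
\item \emph{steady} if it is $C^1$, $\|\nabla y\|_F$ is bounded by a deterministic constant, and $\E\|\nabla y\|\to0$.
\end{itemize}
If $y$ is diffuse, then so is its product with $D$ or $D^\top$, and $\E|\ip yz|\to0$ for every localized $z$.

\begin{lemma}\label{lem:split}
Let $Q=AD$ or $Q=A^\top D^\top$. For every steady $y$ there is a localized deterministic $z$ such that $(I-Q)^{-1}(y-z)$ is diffuse.
\end{lemma}

\begin{proof}
By (G1),
$$\sum_i\E|y_i-\E y_i|^4\le C\,\E\big[\|\nabla y\|^2\|\nabla y\|_F^2\big]\to0.$$
Let $z_0$ be the localized part of $\E y$. Then $y_0=y-z_0$ is steady and diffuse. The product rule gives
$$
\|\nabla(Qy_0)\|\le C(\|y_0\|_\infty+\|\nabla y_0\|),\qquad\|\nabla(Qy_0)\|_F\le C(|y_0|+\|\nabla y_0\|_F),
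$$
so $Qy_0$ is steady. Iterating, we obtain $Qy_r=z_{r+1}+y_{r+1}$, with $z_{r+1}$ localized and $y_{r+1}$ steady and diffuse.

The matrix $Q$ is a $\rho$-contraction for the norm $|x|_*=|\Omega^{-1}x|$ in the first case and $|x|_*=|\Omega x|$ in the second. Localized and diffuse vectors are orthogonal in the limit, so
$$
\lim|z_{r+1}|_*^2+\lim\E|y_{r+1}|_*^2\le\rho^2\lim\E|y_r|_*^2 .
$$
Hence $z=\sum_rz_r$ converges and is localized. Moreover,
$$(I-Q)\sum_{r\le s}y_r=y-\sum_{r\le s+1}z_r-y_{s+1}.$$
So the limiting $L^2$ distance of $(I-Q)^{-1}(y-z)$ from the diffuse vector $\sum_{r\le s}y_r$ is $O(\rho^s)$. Let $s\to\infty$.
\end{proof}

\subsection{Decomposition of Additive Functions}

Let $\mathcal A$ be the space of sequences of additive functions with bounded variance, with inner product $\lim\Cov$ and null sequences identified with zero. By Lemma~\ref{lem:riesz}(c) it is a Hilbert space. The elements with localized coefficients form a closed subspace $\mathcal L$, and
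\begin{equation}\label{eq:perp}
g\perp\mathcal L\quad\Longleftrightarrow\quad\max_i|\Cov(g,\chi(X_i))|\to0 .
\end{equation}

Write $g=\ip u\X+\ip w{\varphi(\X)}+\text{const}$, where $\varphi(\X)\in\R^{pM}$ stacks the $\varphi(X_i)$. Put $\zeta_g=w+A^\top\nabla g$. From $\nabla g=R^\top(u+D^\top w)$ we obtain
\begin{equation}\label{eq:hessian}
\begin{gathered}
\nabla g=u+D^\top\zeta_g,\qquad\zeta_g=(I-A^\top D^\top)^{-1}(w+A^\top u),\\
\nabla^2g=R^\top\diag\big(\ip{\varphi''(X_i)}{(\zeta_g)_i}\big)R .
\end{gathered}
\end{equation}
The last identity follows by differentiating the first. Call $g$ \emph{flat} if $\zeta_g$ is diffuse. The flat elements form a closed subspace $\mathcal F$. If $g$ is flat, \eqref{eq:hessian} shows that $\nabla g$ is steady. By Jensen's inequality so is the field $d_g$ from (G2).

Lemma~\ref{lem:split} with $y=w+A^\top u$ yields the following fact.
\begin{enumerate}
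\item[$(*)$] Every $g\in\mathcal A$ becomes flat after a localized change of $w$.
\end{enumerate}
Let $\mathcal F_0$ be the orthogonal complement of $\mathcal F\cap\mathcal L$ in $\mathcal F$. By $(*)$, $\mathcal A=\mathcal F+\mathcal L=\mathcal F_0+\mathcal L$.

\begin{lemma}\label{lem:perp}
If $g\perp\mathcal L$, then $g$ is flat and $v=Rd_g$ is diffuse.
\end{lemma}

\begin{proof}
First let $g\in\mathcal F_0$. By Lemma~\ref{lem:split}, $v=Rz+v_0$ with $z$ localized and $v_0$ diffuse. By $(*)$ there is a localized $w$ such that the centered version $q$ of $\ip z\X+\ip w{\varphi(\X)}$ is flat. Thus $q\in\mathcal F\cap\mathcal L$, and $\Cov(q,g)\to0$. On the other hand, (G2) and \eqref{eq:hessian} give
$$
\Cov(q,g)=\E\ip{\nabla_xq}{v}=\E\ip{z+D^\top\zeta_q}{z}+\E\ip{z+D^\top w}{v_0}=|z|^2+o(1).
$$
Hence $z=0$, and $v$ is diffuse.

By (G2), $\Cov(\chi(X_i),g)=\E[\chi'(X_i)v_i]$, so \eqref{eq:perp} shows $\mathcal F_0\perp\mathcal L$. Together with $\mathcal A=\mathcal F_0+\mathcal L$ this gives $\mathcal L^\perp=\mathcal F_0$.
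\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
If the theorem fails for some $\eta$, there is a sequence of counterexamples with $\delta\to0$. Then $g\perp\mathcal L$ and Lemma~\ref{lem:perp} applies. First,
$$\Cov(h(X_j),g)=\E[h'(X_j)v_j]\to0.$$
Next, subtract a constant so that $\E h(X_j)=0$, and put $F=\ip{\nabla Y}{d_g}$. By (G2),
$$
\Cov(h(X_j),gY)=\Cov(h(X_j)Y,g)=\E[h'(X_j)Yv_j]+\E[h(X_j)F].
$$
The first term tends to zero because $v$ is bounded and diffuse. Applying \eqref{eq:hessian} to $Y$,
$$
|\nabla F|\le|\nabla^2Y\,d_g|+\|\nabla d_g\|\,|\nabla Y|\le C|\zeta_Y|\,\|v\|_\infty+C\|\nabla d_g\| .
$$
The right side is bounded and its mean tends to zero. By (G1), $\Var F\to0$, so the second term tends to zero as well. This is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

We work on $\mathcal E$ with $\lambda$ small, and expectations refer to a fresh observation. As before, $q_\theta$ is formed with the exactly centered base learners. The population gradient is $G=H\theta-\beta=\E[(q_\theta-q_j^*)\xi]$.

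\paragraph{The boosting path.}
Suppose that $\|\widehat G-G\|_\infty\le\lambda/4$ in all steps so far. The chosen coordinate has $|\widehat G_r|>\lambda$, so each step lowers the population loss \eqref{eq:loss} by at least
$$\tfrac34\nu\widehat G_r^2-\tfrac12\nu^2\widehat G_r^2\,\E\xi_r^2\ge\tfrac14\nu\widehat G_r^2.$$
The total decrease is at most $\frac12\E(q_j^*)^2\le C$. Hence there have been at most $C/\lambda^2$ steps, and $\|\theta\|_1\le C/\lambda$. The next gradient error is then at most $\lambda^3(1+C/\lambda)\le\lambda/4$.

By induction these bounds hold throughout, and so does $\E q_\theta^2\le C$. The run stops after at most $C/\lambda^2$ steps, with $\|G\|_\infty\le2\lambda$.

By Lemma~\ref{lem:riesz}(b), the coefficients with $i\neq j$ have bounded Euclidean norm. Lemma~\ref{lem:riesz}(a) then gives $|t_j|\le C$. Let $e_j=\widehat e_j-\E\widehat e_j$. It is an additive function of bounded variance, and $\E\widehat e_j=O(\lambda^2)$. Integration by parts gives $\E[\alpha_j\tc(X_j)]=\E\chi'(X_j)$, so the choice of $t_j$ implies
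\begin{equation}\label{eq:calibration}
\E[(\alpha_j-e_j)\tc(X_j)]=O(\lambda^2).
\end{equation}
By (G1), $\E\widehat e_j^{\,4}\le C$, so clipping changes $\widehat e_j$ by $O(\lambda)$ in $L^2$. Thus
\begin{equation}\label{eq:difference}
\psi_j-\widehat\psi_j=(\alpha_j-e_j)h_j+O_{L^2}(\lambda).
\end{equation}

\paragraph{Part (a).}
Take any sequence of models, nodes $j$ and samples in $\mathcal E$ with $\lambda\to0$. We claim that $\alpha_j-e_j\perp\mathcal L$. Given the claim, Theorem~\ref{thm:residual}, \eqref{eq:perp} and \eqref{eq:difference} show $\Cov(Y,\psi_j-\widehat\psi_j)\to0$ for every $Y\in\mathcal A$. For each of the $M$ components, choose the coefficient vector of $Y$ to be the normalized corresponding column of $W^0-W$. This gives $\sum_k\|W_{kj}-W^0_{kj}\|_F^2\to0$. Since the sequence was arbitrary, (a) follows.

It remains to prove the claim. The terms of $q_\theta$ that involve only $X_j$ sum to a function that is bounded in $L^2$. It lies in the fixed finite-dimensional span of the $\chi_a'$ and $\chi_a'\chi_b$. By Lemma~\ref{lem:riesz}(a) it has a representation with bounded coefficients. With \eqref{eq:qstar} we can therefore write
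$$
q_j^*-q_\theta=\sum_{a=0}^M\chi_a'(X_j)(c_a+g_a),
$$
where the numbers $c_a$ are bounded, $g_a\in\mathcal A$, and $g_0-(\alpha_j-e_j)$ is an additive function of $X_j$ alone. Split $g_a=g_a^{\mathcal L}+g_a^\perp$ along $\mathcal L\oplus\mathcal L^\perp$, and put
$$
\Delta=\sum_a\chi_a'(X_j)(c_a+g_a^{\mathcal L}).
$$
This variable is an $L^2$ limit of bounded combinations of boundedly many base learners. Since $\|G\|_\infty\to0$, we get $\E[(q_j^*-q_\theta)\Delta]\to0$.

Next apply Theorem~\ref{thm:residual} to $g_a^\perp$ and $h=\chi_a'\chi_b'$, after scaling. It gives
$$
\E\big[h(X_j)g_a^\perp(c_b+g_b^{\mathcal L})\big]=\E h(X_j)\,\E[g_a^\perp g_b^{\mathcal L}]+o(1)\to0 .
$$
Summing over $a,b$ shows $\E[(q_j^*-q_\theta-\Delta)\Delta]\to0$. Hence $\E\Delta^2\to0$.

By Lemma~\ref{lem:riesz}(b), the coefficients of $g_0^{\mathcal L}$ on the variables $i\ne j$ vanish in the limit. So the projection of $\alpha_j-e_j$ onto $\mathcal L$ is an additive function of $X_j$ alone. By \eqref{eq:calibration} it is zero, which proves the claim.

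\paragraph{Part (b).}
Run the $p$ boosting procedures in parallel, leaving those that have stopped unchanged. Let $\Theta^{ab}$ be the $p\times p$ matrix whose entry $(j,i)$ is the current coefficient $\theta_{a,i,b}$ of node $j$. Let $B\ge1$ bound all $\|\Theta^{ab}\|$ and all coefficients of the $\xi_a$. We show that one parallel step multiplies $B$ by at most $C$.

Write $q_j$ for the current fit at node $j$ and fix $a,b$. For $i\neq j$, the entry of the gradient for $\xi_{a,i,b}$ is
$$G_{ji}=\Cov(F_j,\chi_b(X_i)),\qquad F_j=q_j\chi_a'(X_j)-\chi_a''(X_j).$$
Here $q_j=\sum_{a'}\chi'_{a'}(X_j)Y_{a'j}$. Each vector $(Y_{a'j})_j$ is a $CB$-Lipschitz function of $\X$, and $\E Y_{a'j}^2\le CB^2$. The product rule and (G1) give $\Var\ip uF\le CB^2$ for every unit vector $u$. Hence $\sum_{j\ne i}G_{ji}^2\le CB^2$ for every $i$. The gradient entries of base learners involving only $X_j$ are bounded by $C$.

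The update of $\Theta^{ab}$ has at most one non-zero entry per row, so its operator norm equals its largest column norm. Its entries are at most $2\nu|G_{ji}|$ in absolute value, so this norm is at most $CB$.

After $C/\lambda^2$ steps we have $B\le\exp(C/\lambda^2)$. The vector $(\widehat e_j)_j$ is $CB$-Lipschitz. Because of the clipping, $(\widehat\psi_j)_j$ is $C(B+1/\lambda)$-Lipschitz. \qed

\section{Proofs of Theorems~\ref{thm:uniform} and~\ref{thm:poly}}\label{app:uniform}

We treat the $M(M+1)$ entries of a block separately and divide $\widehat\psi$ by $L$. After rescaling by a constant, the pair differences of Section~\ref{sec:score} are as in (G4). We thus have a $p\times p$ matrix $V$ with $\|V\|\le C$ and independent estimates $\widehat V,\widehat V'$. With $\circ$ the entrywise product, the error of $U$ is
\begin{equation}\label{eq:twoterms}
\widehat V\circ\widehat V'-V\circ V=\widehat V'\circ(\widehat V-V)+V\circ(\widehat V'-V).
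\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
For an integer $1\le s\le p$ put $l=\log(ep/s)$ and $t=10sl$. There are at most $e^{2sl}$ rectangles $T_1\times T_2$ with $|T_1|,|T_2|\le s$. Apply (G4) to the rank-one matrices formed from $1/4$-nets of the two unit spheres, each of size at most $9^s$. With probability at least $1-C/p$, the restriction $H$ of $\widehat V'$ to any such rectangle satisfies
$$
\|H\|\le C(1+t/n),\qquad\|H\|_F\le\sqrt{\min(s,n)}\,\|H\|\le C(\sqrt s+t/\sqrt n).
$$
The restrictions of $V$ satisfy the same two final bounds.

Let $Z(s)$ be the largest absolute sum of \eqref{eq:twoterms} over such a rectangle. Apply (G4) to both terms, to the first conditionally on $\widehat V'$, and take a union bound. With probability at least $1-C/p$,
$$
\frac{Z(s)}s\le\frac Cs\left[\Big(\sqrt s+\frac t{\sqrt n}\Big)\sqrt{\frac tn}+\Big(1+\frac tn\Big)\frac tn\right]\le C\left[\frac l{\sqrt n}+\frac{\sqrt s\,l^{3/2}}n+\frac{sl^2}{n^2}\right].
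$$
Repeated halving of the positions partitions $\{(k,j):\pi(k)<\pi(j)\}$ into rectangles. At level $r\le\lceil\log_2p\rceil$ there are at most $2^{r-1}$ of them, with sides at most $s_r=\lceil p2^{-r}\rceil$. The error of $\widehat S(\pi)$ is thus at most $Cp\sum_rZ(s_r)/s_r$ for every $\pi$. Since $s_r\le3p2^{-r}$ and $l\le1+r$ at level $r$, summation gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $Q_{kj}=\|W_{kj}\|_F^2$. By \eqref{eq:event} and Theorem~\ref{thm:valid}, with probability tending to one we have $L=(\log p)^{o(1)}$ and
\begin{equation}\label{eq:bias}
\sum_{k\ne j\text{ not a descendant of }j}Q_{kj}\le\delta_0(\lambda)\le\gamma/2\qquad\text{for all }j.
\end{equation}
By (G4), with probability tending to one, also $\|\widehat W_{kj}-W_{kj}\|_F\le\tau$ for all pairs. Then $Q_{kj}\le9\tau^2$ for weak pairs, and $\frac14\|\widehat W_{kj}\|_F^2\le Q_{kj}\le\frac94\|\widehat W_{kj}\|_F^2$ for strong pairs.

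\emph{Measurements.} At most $p/(2^rb)$ blocks of $2^r$ rounds are measured. The total number of observations used is $O(p\,b^{-1/2}\log^3p)=O(p^{2/3}\log^3p)$, so the last quarter of the data suffices.

Each measured set $T$ is independent of its batches. By (G4) with $t=C\log p$, the part of any column of $\widehat V'$ indexed by $T$ has norm at most $C(1+\sqrt{|T|\log p/n})$. Apply (G4) once more to \eqref{eq:twoterms}. With probability at least $1-Cp^{-2}$, all $w_j(T)$ are estimated with error at most
$$CL^2\Big(\sqrt{\frac{\log p}n}+\frac{\sqrt{|T|}\log p}n\Big)\le\frac{CL^2}{\log^2p}.$$
There are at most $p$ measurements, and each $\widehat w_j$ combines $O(\log p)$ of them. So with probability tending to one, $|\widehat w_j-w_j(T)|\le\gamma$ for all $j$ in every round, where $T$ is now the set remaining at the start of the round.

\emph{Some node always qualifies.} At any moment of a round, let $j$ be the remaining node that is last in $\pi^0$. The nodes of $T$ that follow $j$ in $\pi^0$ were all removed in this round, so there are fewer than $b$ of them. By \eqref{eq:bias}, $w_j(T)\le\gamma+9\tau^2b\le2\gamma$, and thus $\widehat w_j\le3\gamma$. No descendant of $j$ remains, so the sum over its strong pairs is at most $4\gamma$.

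\emph{Loss.} When a node $j$ is removed, the sum of $Q_{kj}$ over the other remaining nodes is at most $4\gamma+9\gamma$. These nodes are exactly its predecessors in $\widetilde\pi$. Hence $\|W^-_{\widetilde\pi}\|_F^2\le13\gamma p$, and $\|(W^0)^-_{\widetilde\pi}\|_F^2\le27\gamma p$. Take $\gamma=\delta/27$ with $\delta$ from Proposition~\ref{prop:ident}.
\end{proof}

\end{document}
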